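# SCAR: Stake-Calibrated Auditing and the Audit Complexity of Online Allocation without Money

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner allocates one item per round, for $T$ rounds, among $K$ strategic agents. It cannot use money and does not know the value distributions, but it may audit the winner. Dai, Blanchard and Jaillet obtained welfare regret $O(K^2)$ with $O(K^3\log T)$ audits and showed that small regret requires $\Omega(1)$ audits. We close this gap, including the leading constant. For every regret target $5K\le R\le\sqrt T$, the optimal expected number of audits is
$$K\ln(T/R^2)\pm O\big(K\log(K\log T)\big).$$
The lower bound holds in every Nash equilibrium of every mechanism, even one that knows the distributions. The upper bound is attained in a perfect Bayesian equilibrium of a new mechanism, **S**take-**C**alibrated **A**uditing and **R**emoval (SCAR). In particular, SCAR achieves regret $3K+3$, which is of optimal order, with at most $K\ln(T/K)+8K$ audits.

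## I. INTRODUCTION

Consider a computing center that gives its largest machine to one of $K$ research groups on each of $T$ days. The center wants to serve the group that needs the machine most, but each group's need is private and the center cannot charge for access. It can inspect a job after the job has run, and it can deny future access to a group that exaggerated. Inspections are expensive, so the center wants to know how few it can get away with.

Dai, Blanchard and Jaillet [1] formalized this question as an online learning problem with two objectives: welfare regret and the expected number of audits. Their mechanism AdaAudit has regret $O(K^2)$ and uses $O(K^3\log T)$ audits. They also proved that regret $\Omega(K)$ is unavoidable, and that regret $o(\sqrt{T/\log T})$ requires $\Omega(1)$ audits.

These results leave three questions open. Must the number of audits grow with $T$ at all? What is the right dependence on $K$? How many audits can be saved by accepting more regret? We answer all three.

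### A. Literature Review

**Allocation without Money.** When the distributions are known, future allocations can take the place of payments. This is done through quotas [2], artificial currencies [3] and promised utilities [4], [5]. A recent preprint [6] resolves a question from [5] on the welfare loss of two agents with uniform values, in the absence of audits.

Escobar and Toikka [7] test reports against their known law and substitute simulated reports after a failure. The guaranteed utility mechanism of Csóka et al. [8] reveals reports one at a time and tracks the effect of each on every other agent. Our audit-free phase is a multiplicative version of these two ideas.

**Costly Verification.** Verification in mechanism design goes back to Townsend [9]. One-shot allocation is studied with verification before the decision in [10] and after it in [11].

The closest work to ours is [1], whose model and solution concept we adopt. We also take from it the principle of auditing at a rate inversely proportional to the winner's future utility, with permanent removal as the penalty.

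**Learning with Strategic Agents.** Strategic arms can defeat standard bandit algorithms [12]. Statistical checks backed by permanent punishment restore sublinear regret in allocation among identically distributed agents [13] and in linear contextual bandits [14]. Our lower bound measures how much verification is still needed when the planner is free to use any such check.

### B. Contributions

- **A Lower Bound for All Mechanisms.** Regret $R$ requires $K\ln(T/R^2)-O(K\log(K\log T))$ audits (Theorem 8). The previous bound was $\Omega(1)$.

- **The SCAR Mechanism.** SCAR attains regret $3K+3$ with $K\ln(T/K)+8K$ audits for arbitrary distributions on $[0,1]$ (Theorem 6). Relative to [1], this saves a factor $K$ in regret and a factor $K^2$ in audits.

- **The Regret–Audit Trade-off.** With an audit-free final phase, SCAR matches the lower bound to within $O(K\log(K\log T))$ for all $5K\le R\le\sqrt T$ (Corollary 9). For fixed $K$ and $0<\alpha<1/2$, regret $T^\alpha$ therefore costs $(1-2\alpha+o(1))K\ln T$ audits.

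## II. PROBLEM FORMULATION

### A. Allocation Dynamics

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. In round $t$, agent $i$ has a private value $u_{t,i}\in[0,1]$ with law $\mathcal U_i$. Values are independent across agents and rounds. As in [1], the agents know $\mathcal U=(\mathcal U_1,\dots,\mathcal U_K)$ and the planner does not. The planner commits to a randomized mechanism, and play follows Protocol 1.

> **Protocol 1: Repeated Allocation with Audits [1].** For $t=1,\dots,T$:
>
> 1. Each agent $i$ observes $u_{t,i}$. The agents simultaneously submit reports $v_{t,i}\in[0,1]$.
> 2. The planner picks a winner $i_t\in[K]\cup\{0\}$, where $0$ means no allocation.
> 3. The planner picks $o_t\in\{0,1\}$. If $o_t=1$, it audits the winner and observes $u_{t,i_t}$. The allocation cannot be revoked.
> 4. The reports, the winner, the audit decision and the audit outcome become public. Each agent then gives a public answer from a set fixed by the mechanism. Answers may be strategic.

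### B. Agent Utility and Equilibrium

Agent $i$ maximizes $\mathbb E\sum_t u_{t,i}\mathbf 1\{i_t=i\}$. Its reports and answers may depend on the public history, its own values so far and private randomness.

**Definition 1 (Equilibrium).** A strategy profile is a *Nash equilibrium* if no agent gains from a unilateral deviation. Following [1], it is a *perfect Bayesian equilibrium* (PBE) if this holds from the start of every round, given any complete history of values and public events. Every PBE is a Nash equilibrium.

With $u_{t,0}=0$, the two objectives are
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_i u_{t,i}-u_{t,i_t}\Big),\qquad \mathrm{Aud}=\mathbb E\sum_{t=1}^T o_t .$$

**Definition 2 (Audit Complexity).** $B^*(K,T,R)$ is the infimum of all $B$ for which a single mechanism has, for every $\mathcal U$, a PBE with $\mathrm{Reg}\le R$ and $\mathrm{Aud}\le B$.

## III. THE SCAR MECHANISM

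SCAR maintains a set $A$ of active agents. Each active agent has a *stake*, which is a lower bound on the future utility it would lose if removed. A bid no larger than the stake can be kept honest by occasional audits. A larger bid cannot, so SCAR treats it as a *claim*, which has top priority but carries a risk of removal.

For $x\ge0$, write $\bar x=\lfloor Tx\rfloor/T$, and let $\mathcal G=\{0,1/T,\dots,1\}$. For $b\in\mathcal G^K$, let $\mathrm{top}(b)$ be the smallest index that maximizes $b_i$. We use the conventions $0/0=0$ and $y/0=\infty$ for $y>0$. Set
$$\ell=\ln(KT),\qquad L=64K^2\ell .$$

> **Algorithm 1: Stake-Calibrated Auditing and Removal (SCAR).**
>
> **Input:** $K$, $T$, and an integer $\tau$ with $\tau=0$ or $4L\le\tau\le T-1$.
>
> 1. Allocate nothing in round 1. After every round, ask each agent for the $K$ laws of the rounded values $\bar u_1,\dots,\bar u_K$. The answer $\bot$ is also allowed. Unless all answers so far name the same $K$ laws, stop allocating forever.
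> 2. Set $A=[K]$. Compute the functions $\sigma_i$ of Section III-B from the announced laws.
> 3. In each round $t\ge2$, form a bid vector $b$. For $i\in A$, let $b_i=\bar v_{t,i}$. For $i\notin A$, draw $b_i$ afresh from its announced law.
> 4. If $t\le T-\tau$, let $n=T-\tau-t+1$ and $s_i=\sigma_i(n+1-2|A|)$. An active agent *claims* if $b_i>s_i$.
>    - If someone claims, give the item to the claimant $i$ of smallest index and audit with probability $1/2$. Remove $i$ from $A$ unless it is audited and $u_{t,i}\ge b_i$.
>    - Otherwise let $i=\mathrm{top}(b)$. If $i\notin A$, allocate nothing. If $i\in A$, give it the item, audit with probability $b_i/s_i$, and remove it if the audit shows $u_{t,i}<b_i$.
> 5. If $t>T-\tau$, give the item to $\mathrm{top}(b)$ if that agent is active, and otherwise allocate nothing. Do not audit. Remove every agent that fails the check of Section III-C.

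### A. Partition of the Horizon

Round 1 collects the distributions by cross-reporting, a standard device in implementation theory [15]. The next $T-\tau-1$ rounds form the *audited phase*, and the last $\tau$ rounds form the *audit-free phase*.

All parameters are computed under the announced laws. Define
$$Y_i(b)=b_i\mathbf 1\{\mathrm{top}(b)=i\},\qquad Y_i=Y_i(\bar u),\qquad \mu_i=\mathbb E Y_i .$$
When the announcement is correct,
$$\mathbb E\max_i u_i-1/T\ \le\ \sum_i\mu_i\ \le\ 1. \tag{1}$$

### B. Stakes of Active Agents

Let $w_i\ge0$ be the utility that the audit-free phase guarantees to agent $i$. It is defined in Section III-C, and $w_i=0$ if $\tau=0$. For $s\ge0$, put
$$d_i(s)=\mathbb E\big[Y_i\mathbf 1\{Y_i\le s\}\big]+\tfrac12\mathbb E\big[Y_i\mathbf 1\{Y_i>s\}\big].$$
Define $\sigma_i$ on the integers by $\sigma_i(0)=w_i$ and $\sigma_i(m+1)=\sigma_i(m)+\delta_i(m)$, where
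$$\delta_i(m)=\begin{cases}0,&m<0,\\ \mu_i/2,&0\le m<4,\\ d_i(\sigma_i(m)),&m\ge4.\end{cases}$$

**Lemma 3.** The function $\sigma_i$ is nondecreasing and convex. For $m\ge0$,
$$w_i+m\mu_i/2\le\sigma_i(m)\le w_i+m\mu_i .$$
For every integer $m$, $\sigma_i(m)\ge w_i+(m-3)\mu_i-1$.

*Proof.* The function $d_i$ is nondecreasing, takes values in $[\mu_i/2,\mu_i]$, and equals $\mu_i$ on $[1,\infty)$. Hence $\delta_i$ is nonnegative and nondecreasing, and the first two statements follow.

The last statement is trivial for $m\le0$. For $m>0$, we bound the total shortfall $\sum_{k\ge0}(\mu_i-\delta_i(k))$. The first four terms add up to $2\mu_i$. Each later term is at most $\delta_i(k)$, and it vanishes once $\sigma_i(k)\ge1$. The later terms therefore add up to at most $1+\mu_i$. ∎

### C. Audit-Free Consistency Check

Suppose $\tau\ge4L$. Let $\theta_i$ be the largest $\theta\in\mathcal G$ with $\mathbb P(Y_i\ge\theta)\ge L/\tau$. Put $g_i(b)=\min\{Y_i(b),\theta_i\}$ and $\nu_i=\mathbb E g_i(\bar u)$. Then
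$$\mathbb P(Y_i>\theta_i)\le L/\tau,\qquad \nu_i\ge\theta_iL/\tau,\qquad 0\le\mu_i-\nu_i\le L/\tau. \tag{2}$$
If $\theta_i=0$, set $w_i=0$. Otherwise set
$$\eta_i=\sqrt{\frac{\ell\theta_i}{\tau\nu_i}}\le\frac1{8K},\qquad h_i=\eta_i\tau\nu_i=\frac{\ell\theta_i}{\eta_i},\qquad w_i=\tau\nu_i-4Kh_i .$$

In an audit-free round $t$, let $G^j_{t,i}$ be the mean of $g_i$ when the bids of the active agents among $1,\dots,j$ are fixed at their observed values and all other bids are drawn independently from the announced laws. Thus $G^0_{t,i}=\nu_i$, and $G^j_{t,i}=G^{j-1}_{t,i}$ when $j$ is inactive.

Agent $j$ *fails the check* in round $t$ if, for some $i\in[K]$ with $\theta_i>0$,
$$D^j_{t,i}:=\sum_{t'=T-\tau+1}^{t}\Big((1-\eta_i)G^{j-1}_{t',i}-G^j_{t',i}\Big)>h_i .$$
Failure means that the reports of $j$ have reduced some agent's expected winnings by more than chance would explain. In both phases, the active set is a function of the public history.

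**Lemma 4.** Suppose $\tau\ge4L$ and all answers name the true laws. An agent $i$ that enters the audit-free phase active and reports truthfully earns at least $w_i$ there in expectation, whatever the others report. Moreover, $w_i\ge\tau\nu_i/2$ and
$$\sum_i(\tau\mu_i-w_i)\le KL+\tfrac12\sqrt{KL\tau}.$$

### D. Regret and Audit Bounds of SCAR

Let $V_i(n,A)$ denote agent $i$'s continuation utility when $n$ audited rounds remain, the active set is $A$, and all answers so far are correct.

**Lemma 5.** For every $\mathcal U$, SCAR has a PBE in which the agents announce the true laws. As long as they have done so, the following hold.

(a) In an audited round, an active agent $i$ with value $u$ either bids $\min\{\bar u,\bar s_i\}$ or claims. It claims only if $u>s_i$.

(b) For all $n$, $A$ and $i\in A$, we have $V_i(n,A)\ge\sigma_i(n+2-2|A|)$.

**Theorem 6.** For every $\mathcal U$, the PBE of Lemma 5 satisfies the following bounds.

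(a) If $T\ge K$ and $\tau=0$, then $\mathrm{Reg}\le3K+3$ and $\mathrm{Aud}\le K\ln(T/K)+8K$.

(b) Let $5K\le R\le\sqrt T$. Take $\tau=\lfloor R^2/(KL)\rfloor$ if $R\ge4KL$, and $\tau=0$ otherwise. Then $\mathrm{Reg}\le R$ and
$$\mathrm{Aud}\le K\Big(\ln\frac T{R^2}+5\ln K+2\ln\ln(KT)+20\Big).$$

**Remark (Why the Regret Is Linear in $K$).** One could charge each agent a unit of utility for every claim made by a rival, but this gives $O(K^2)$ regret. Lemma 5(b) shows that the rivals' claims cost agent $i$ only $O(K)$ rounds of its own rate $\mu_i$. Since the rates sum to at most one, the total cost is $O(K)$.

### E. Performance Evaluation of SCAR

Table I compares Theorem 6 with earlier results and with the lower bound of the next section.

**Table I: Regret and Expected Number of Audits**

| Result | Regret | Audits |
|---|---|---|
| Fixed-rate auditing [1] | $K(K-1)/p$ | $pT$ |
| AdaAudit [1] | $O(K^2)$ | $O(K^3\log T)$ |
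| Lower bound [1] | $o(\sqrt{T/\log T})$ | $\Omega(1)$ |
| **SCAR**, Theorem 6(a) | $3K+3$ | $K\ln(T/K)+8K$ |
| **SCAR**, Theorem 6(b) | $R$ | $K\ln(T/R^2)+O(K\log(K\log T))$ |
| **Lower bound**, Theorem 8(a) | $R$ | $K\ln(T/R^2)-O(K\log(K\log T))$ |

**Comparison with AdaAudit.** Both guarantees assert the existence of a good PBE, and both mechanisms draw on the agents' knowledge of $\mathcal U$ through their answers. SCAR asks for more: its agents announce distributions, whereas those of AdaAudit flag biased estimates. SCAR also has inefficient equilibria, such as the one in which everyone answers $\bot$.

## IV. FURTHER DISCUSSION ON ARBITRARY MECHANISMS

In this section the mechanism may know $\mathcal U$, use arbitrary message spaces and keep private memory.

### A. Audits Needed for a Single Agent

Fix a mechanism and a Nash equilibrium. Suppose agent $i$ has value $u^+$ with probability $q\in(0,1)$, and value $u^-<u^+$ otherwise.

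Let $a^*:[0,1]^K\to\{0,1\}$ be any *reference rule* that says, from the current values, whether $i$ should win. Let $x^+$ and $x^-$ be its means given $u_i=u^+$ and $u_i=u^-$. Define
$$x=qx^++(1-q)x^-,\qquad \kappa_i=q(1-q)(x^+-x^-)^2 .$$
With $a_t=\mathbf 1\{i_t=i\}$, let
$$M_i=\mathbb E\sum_t|a_t-a^*(u_t)|,\qquad B_i=\mathbb E\sum_t a_to_t .$$
Thus $M_i$ counts departures from the reference rule and $B_i$ counts audits of agent $i$.

**Lemma 7.** Let $0<\varepsilon\le1/10$. If $u^-\ge(1-\varepsilon)u^+$, $x>0$ and $x^-\le\varepsilon x$, then
$$B_i\ge(1-6\varepsilon)\ln\frac{\varepsilon^3\kappa_iT}{3(M_i+1)^2}-3 .$$

### B. The Audit Complexity

**Theorem 8.** Let $K\ge2$.

(a) Suppose $R\ge1$ and $\Lambda:=\ln\frac{T}{KR^2}\ge10$. There is a profile $\mathcal U$ on which every Nash equilibrium of every mechanism with $\mathrm{Reg}\le R$ has
$$\mathrm{Aud}\ge K(\Lambda-6\ln\Lambda-17).$$

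(b) Suppose $K\le R\le T/4$. There is a profile $\mathcal U$ on which every such equilibrium has
$$\mathrm{Aud}\ge(K-1)\Big(\tfrac15\ln\frac{K^2T}{R^3}-11\Big).$$

For fixed $K$, part (a) shows that regret $o(\sqrt T)$ requires an unbounded number of audits. Part (b) has a smaller constant, but it remains informative when $K$ is nearly as large as $T$.

**Corollary 9.** For all $K\ge2$ and $5K\le R\le\sqrt T$,
$$-\ln K-6\ln\ln T-17\ \le\ \frac{B^*(K,T,R)}K-\ln\frac T{R^2}\ \le\ 5\ln K+2\ln\ln(KT)+20 .$$
Moreover, there is an absolute constant $C$ such that $B^*(K,T,5K)=\Theta(K\log(T/K))$ uniformly over $T\ge CK$.

*Proof.* The upper bound is Theorem 6(b). If $\Lambda\ge10$, the lower bound follows from Theorem 8(a) and $\Lambda\le\ln T$. If $\Lambda<10$, it follows from $B^*\ge0$. The last statement combines Theorems 6(a) and 8(b). ∎

## V. PROOF SKETCH OF THEOREMS 6 AND 8

With $n$ rounds left, agent $i$ has about $n\mu_i$ at stake. Auditing a winning bid $b$ with probability $b/(n\mu_i)$ makes exaggeration unprofitable. This costs about $1/n$ audits per agent per round, whatever the value of $\mu_i$. Over the last $\tau$ rounds, a statistical check alone keeps the loss to roughly $\sqrt\tau$. Summing $1/n$ from $\tau\approx R^2$ to $T$ gives $\ln(T/R^2)$ audits per agent.

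For the lower bound, an agent runs its equilibrium strategy on slightly inflated values. With $n$ rounds left, it raises the frequency of its high value by a relative amount $\lambda/(n+n_0)$. When $n_0$ is large compared with $\lambda^2$, the inflated sequence is statistically close to an honest one, and a stopping rule keeps the likelihood ratio bounded on every path. Any punishment triggered by the reports alone must then also fall on honest agents, so the regret limits its size.

The deviation gains an amount proportional to $\lambda\ln(T/n_0)$. An audit with $n$ rounds left exposes a lie with probability at most about $\lambda/n$, and exposure costs an amount proportional to $n$. Every audit therefore has deterrent value at most about $\lambda$, whenever it takes place. Equilibrium requires about $\ln(T/n_0)$ audits of this agent.

## VI. CONCLUSION AND FUTURE DIRECTIONS

We showed that regret $R$ in repeated allocation without money costs $K\ln(T/R^2)$ audits, up to an additive $O(K\log(K\log T))$. The lower bound allows the planner to know the distributions, so this knowledge does not change the leading term.

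Two questions remain. First, the additive term matters when $R$ is within a factor polynomial in $K$ and $\log T$ of $\sqrt T$, and our bounds do not determine the trade-off there. Second, SCAR relies on agents who know one another's distributions. We do not know the leading constant when each agent knows only its own.

## APPENDICES

Appendix A states two standard facts. Appendices B–D prove the upper bounds, and Appendices E and F prove the lower bounds.

### Appendix A: Useful Facts

**Fact 1 (Milgrom and Weber [16]).** Consider a Bayesian game with finitely many players, finite action sets, independent types in $[0,1]$, and payoffs that are bounded Borel functions of all types and actions. This game has an equilibrium in behavioral strategies.

The types that do not best respond form a null set. Reassigning each of them its first optimal action, we may assume that every type best responds.

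**Fact 2 (Ville's inequality).** A nonnegative supermartingale that starts at $1$ ever exceeds $c>0$ with probability at most $1/c$.

### Appendix B: Proof of Lemma 4

If $\theta_i=0$, then $w_i=\nu_i=0$ and the statements about agent $i$ are trivial. Assume $\theta_i>0$. Note that $h_i\ge\theta_i$ and that every $G^j_{t,i}$ lies in $[0,\theta_i]$. Sums over $t$ run over the audit-free phase.

**A pathwise bound.** While $j$ is active, $D^j_{t,i}$ starts each round at or below $h_i$ and increases by at most $\theta_i$. While $j$ is inactive, it does not increase. Hence $D^j_{T,i}\le2h_i$, that is,
$$\sum_tG^j_{t,i}\ge(1-\eta_i)\sum_tG^{j-1}_{t,i}-2h_i .$$
Iterating over $j=1,\dots,K$ gives
$$\sum_tG^K_{t,i}\ge(1-K\eta_i)\tau\nu_i-2Kh_i=\tau\nu_i-3Kh_i. \tag{3}$$

**A truthful agent is rarely removed.** Fix $k$ with $\theta_k>0$. Condition on the past and on the other agents' current reports. Agent $i$'s current value is independent of these. So $X=G^i_{t,k}/\theta_k\in[0,1]$ has conditional mean $y=G^{i-1}_{t,k}/\theta_k$. By convexity of the exponential,
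$$\mathbb E\,e^{-\eta_kX}\le1-(1-e^{-\eta_k})y\le e^{-\eta_k(1-\eta_k)y}.$$
Thus $\exp(\eta_kD^i_{t,k}/\theta_k)$ is a nonnegative supermartingale that starts at $1$. By Fact 2, $D^i_{t,k}$ ever exceeds $h_k$ with probability at most $e^{-\eta_kh_k/\theta_k}=e^{-\ell}$. A union bound over $k$ shows that $i$ is removed with probability at most $1/T$.

**The guarantee.** While $i$ is active, its expected utility in round $t$, given the reports, is at least $G^K_{t,i}$. By (3), its total expected utility is at least
$$\tau\nu_i-3Kh_i-\tau\theta_i/T\ge\tau\nu_i-4Kh_i=w_i .$$
Since $4K\eta_i\le1/2$, we also have $w_i\ge\tau\nu_i/2$.

Finally, $h_i\le\sqrt{\ell\tau\mu_i}$. By (1), (2) and the Cauchy–Schwarz inequality,
$$\sum_i(\tau\mu_i-w_i)\le KL+4K\sqrt{K\ell\tau}=KL+\tfrac12\sqrt{KL\tau}.\qquad∎$$

### Appendix C: Proof of Lemma 5

**Answers.** If all earlier answers name the true laws, every agent names the true laws again. A unilateral change ends all allocation and so cannot be profitable.

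After any other history, every agent reports $1$ and answers $\bot$. Since $K\ge2$, no single agent can then prevent allocation from ending. If the current round is still played, reporting $1$ maximizes the chance of winning it. These strategies are therefore optimal.

It remains to specify the reports when all answers have been correct. Reports in round 1 and reports of inactive agents have no effect. We construct the other reports backward in time, as functions of the agent's current value and a finite public state. Values are independent across rounds, so each agent faces a finite-horizon Markov decision problem. It thus suffices to choose an equilibrium of each stage game, given the continuation utilities.

**Audit-free phase.** Take as the state the active set at the start of the phase together with the rounded reports since then. Each stage game has effective action set $\mathcal G$, so Fact 1 provides an equilibrium. An active agent could deviate to truthful reporting. Lemma 4 therefore gives
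$$V_i(0,A)\ge w_i=\sigma_i(2-2|A|).$$
This also holds when $\tau=0$, and it proves (b) for $n=0$.

Now let $n\ge1$ and assume (b) for $n-1$. Put $m=n+1-2|A|$, so that $s_i=\sigma_i(m)$. For distinct $i,j\in A$,
$$V_i(n-1,A)\ge s_i,\qquad V_i(n-1,A\setminus\{j\})\ge\sigma_i(m+2)\ge s_i. \tag{4}$$

**Proof of (a).** Consider the following restricted stage game. An agent with $u\le s_i$ must bid $\bar u$. An agent with $u>s_i$ chooses a bid in $\mathcal G$ that is at least $\bar s_i$, which is either $\bar s_i$ itself or a claim. This game has a fixed finite action set for each agent, with the action ignored when $u\le s_i$. Take an equilibrium from Fact 1. We show that it is also an equilibrium of the unrestricted stage game.

First consider a bid $b\le s_i$. If another agent claims, the outcome does not depend on $b$. If nobody claims, no other agent can be removed, because no other active agent bids above its value. With $V=V_i(n-1,A)$, agent $i$'s payoff is then
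$$V+\mathbf 1\{i\text{ wins}\}\Big(u-\mathbf 1\{b>u\}\frac b{s_i}V\Big).$$
If $b>u$, the bracket is negative by (4). If $b\le u$, the payoff is at least $V$ and is nondecreasing in $b$. Hence $\min\{\bar u,\bar s_i\}$ is optimal among bids that are not claims.

Next suppose that $u\le s_i$ and agent $i$ claims. If the claim loses, the outcome is the same as under the bid $\bar u$. If it wins, agent $i$ receives $u\le s_i$ and is removed with certainty. By (4), the bid $\bar u$ yields at least $s_i$ in every case. So claiming is not profitable, which proves (a).

**Proof of (b).** It suffices to show that the truthful bid $\bar u_i$, which may be a claim, earns at least $\sigma_i(m+1)=s_i+\delta_i(m)$. A truthful claim that wins earns at least
$$\bar u_i+s_i/2\ge s_i+\bar u_i/2. \tag{5}$$
Let $c_j$ be the probability that $j$ claims, with $c_j=0$ for inactive $j$. Let $\mathcal N$ be the event that no agent other than $i$ claims. It is independent of $u_i$ and has probability $\prod_{j\ne i}(1-c_j)$.

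*Payoff on $\mathcal N$.* Fix a bid $b$ of agent $i$, and let "beats" include the tie-breaking rule. For every $j\ne i$,
$$\mathbb P(j\text{ does not claim and }b\text{ beats }b_j)\ge(1-c_j)\,\mathbb P(b\text{ beats }\bar u_j). \tag{6}$$
For inactive $j$, this is an equality. For active $j$, there are two cases.

- If $b$ beats $\bar s_j$, the left side equals $1-c_j$.
- Otherwise, every $\bar u_j$ that $b$ beats satisfies $\bar u_j<\bar s_j$, and hence $u_j<s_j$. By (a), such a type bids $\bar u_j$ and does not claim.

By independence and (6), a bid $b\le s_i$ wins with probability at least $\mathbb P(\mathcal N)$ times the probability that it beats all the $\bar u_j$. Together with (4) and (5), this shows that the expected payoff on $\mathcal N$ is at least
$$\mathbb P(\mathcal N)\Big(s_i+\mathbb E[Y_i\mathbf 1\{\bar u_i\le s_i\}]+\tfrac12\mathbb E[\bar u_i\mathbf 1\{\bar u_i>s_i\}]\Big)\ge\mathbb P(\mathcal N)\big(s_i+d_i(s_i)\big).$$
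The right side is at least $\mathbb P(\mathcal N)\,\sigma_i(m+1)$.

*Payoff outside $\mathcal N$.* Condition on the other agents' values and reports. If $i$ does not win, another claimant wins and is removed with probability at least $1/2$. By (4) and Lemma 3, agent $i$ then earns at least
$$\tfrac12\sigma_i(m)+\tfrac12\sigma_i(m+2)\ge\sigma_i(m+1).$$
If $i$ can win at all, it wins exactly when $\bar u_i>s_i$. By (5), it remains to check that $\mathbb E[\bar u_i\mid\bar u_i>s_i]\ge2\delta_i(m)$.

- For $m<4$, this conditional mean is at least $\mathbb E\bar u_i\ge\mu_i\ge2\delta_i(m)$.
- For $m\ge4$, it is at least $s_i\ge2\mu_i\ge2\delta_i(m)$.

Adding the two contributions gives $V_i(n,A)\ge\sigma_i(m+1)$. ∎

### Appendix D: Proof of Theorem 6

**Regret.** There are $T-\tau-1$ audited rounds. By Lemmas 3 and 5(b), agent $i$ earns at least
$$\sigma_i(T-\tau+1-2K)\ge w_i+(T-\tau-2K-2)\mu_i-1 .$$
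Welfare is the sum of the agents' utilities. Using (1), we obtain
$$\mathrm{Reg}\le3K+3+\sum_i(\tau\mu_i-w_i). \tag{7}$$

**Audits.** In a round with a claim, an audit has probability $1/2$ and a removal has probability at least $1/2$. Such rounds therefore contribute at most $K$ audits in expectation.

For the other rounds, let $z$ be the vector of rounded values of the active agents and simulated bids of the inactive ones. Given the past, $z$ has the law of $\bar u$. Let $i=\mathrm{top}(z)$. If nobody claims and $z_i\le s_i$, then Lemma 5(a) gives $b_i=z_i$ and $b\le z$ coordinatewise. In that case $\mathrm{top}(b)=i$, and the audit probability is at most $z_i/s_i$. If $z_i>s_i$, we bound the audit probability by $1$.

Define the nonincreasing functions
$$p_i(m)=\mathbb E\min\{1,Y_i/\sigma_i(m)\}.$$
With $n$ audited rounds left, the probability of an audit without a claim is then at most
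$$\sum_ip_i(n+1-2|A|)\le\sum_ip_i(n+1-2K).$$
Fewer than $2K$ rounds have $n+1-2K\le0$. Therefore
$$\mathrm{Aud}\le3K+\sum_{m=1}^{T-1}\min\Big\{1,\sum_ip_i(m)\Big\}. \tag{8}$$

We next show that, for every integer $m_0$ with $4\le m_0\le2T$,
$$\sum_{m=m_0}^{T-1}p_i(m)\le\ln(2T/m_0)+3. \tag{9}$$
We may assume $\mu_i>0$ and $m_0<T$. For $m\ge4$, the definition of $\delta_i$ and Lemma 3 give
$$\begin{aligned}p_i(m)&\le\frac{\delta_i(m)}{\sigma_i(m)}+\mathbb P\big(Y_i>\sigma_i(m)\big)\\&=\frac{\delta_i(m)}{\sigma_i(m+1)}+\frac{\delta_i(m)^2}{\sigma_i(m)\sigma_i(m+1)}+\mathbb P\big(Y_i>\sigma_i(m)\big)\\&\le\ln\frac{\sigma_i(m+1)}{\sigma_i(m)}+\frac4{m(m+1)}+\mathbb P\Big(\frac{2Y_i}{\mu_i}>m\Big).\end{aligned}$$
The first terms telescope to $\ln(\sigma_i(T)/\sigma_i(m_0))\le\ln(2T/m_0)$. The second terms sum to at most $1$. The third terms sum to at most $\mathbb E[2Y_i/\mu_i]=2$. This proves (9).

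**Part (a).** The regret bound is (7) with $\tau=0$. In (8), bound each term with $m<2K$ by $1$, and apply (9) with $m_0=2K$ to the rest. This gives $\mathrm{Aud}\le K\ln(T/K)+8K$.

**Part (b).** We show in both cases that
$$\mathrm{Aud}\le K\big(\ln(T/R^2)+\ln(16KL^2)+8\big). \tag{10}$$
This suffices, because $16KL^2=2^{16}K^5\ell^2$ and $16\ln2+8<20$.

If $R<4KL$, part (a) gives $\mathrm{Reg}\le3K+3\le R$. It also gives (10), since $R^2/K\le16KL^2$.

If $R\ge4KL$, then $4L\le R^2/(2KL)\le\tau\le T-1$. By (7) and Lemma 4,
$$\mathrm{Reg}\le3K+3+KL+R/2\le2KL+R/2\le R .$$
Take $m_0=\lfloor\tau/L\rfloor$, so that $4\le m_0\le T$ and $m_0\ge R^2/(4KL^2)$. By (2) and $\sigma_i(m)\ge w_i\ge\tau\nu_i/2$,
$$p_i(m)\le\mathbb P(Y_i>\theta_i)+\nu_i/w_i\le(L+2)/\tau .$$
The terms with $m<m_0$ thus contribute at most $2$ per agent. Now (8) and (9) give
$$\mathrm{Aud}\le K\big(\ln(8KL^2T/R^2)+8\big),$$
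which implies (10). ∎

### Appendix E: Proof of Lemma 7

**Parameters.** Let $\gamma=q(x^+-x^-)=x-x^-$. Then $(1-\varepsilon)x\le\gamma\le\min\{x,q\}$. Set
$$\rho=\frac q{1-q},\qquad\lambda=\frac{M_i+1}\gamma,\qquad n_0=\frac{3\rho\lambda^2}{\varepsilon^3}=\frac{3(M_i+1)^2}{\varepsilon^3\kappa_i},\qquad\alpha_t=\frac\lambda{T-t+n_0}.$$
Since $\lambda\ge1/q$, each of $\lambda$, $\rho\lambda$ and $n_0$ is at least $1$. It follows that $\alpha_t\le\varepsilon$ and $\rho\alpha_t\le1$. Moreover,
$$\alpha_t(T-t)\le\lambda,\qquad\sum_t\alpha_t\ge\lambda\ln(1+T/n_0),\qquad\rho\sum_t\alpha_t^2\le\frac{2\rho\lambda^2}{n_0}=\frac23\varepsilon^3. \tag{11}$$

**The deviation.** Agent $i$ generates fictitious values $\tilde u_t$. Start with $Z_0=1$, and let $S_t=\mathbf 1\{Z_{t-1}\le1+\varepsilon\}$.

- If $u_{t,i}=u^+$, set $\tilde u_t=u^+$.
- If $u_{t,i}=u^-$, set $\tilde u_t=u^+$ with probability $\rho\alpha_tS_t$, and $\tilde u_t=u^-$ otherwise.

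Then update
$$Z_t=Z_{t-1}\cdot\begin{cases}1+\alpha_tS_t,&\tilde u_t=u^+,\\1-\rho\alpha_tS_t,&\tilde u_t=u^-.\end{cases}$$
The agent follows its equilibrium strategy, for both reports and answers, as if its values were $\tilde u_t$. If an audit ever contradicts $\tilde u_t$, it plays arbitrarily from then on.

**The shadow play.** On the same probability space, run the equilibrium with agent $i$'s values replaced by $\tilde u_t$ everywhere, including in audit outcomes. Use the same values for the other agents and the same random seeds for the mechanism and the equilibrium strategies. Call this the shadow play. Let $\mathbb Q$ be its law, and let $\mathbb P$ be the law of equilibrium play.

Given the past, $\tilde u_t=u^+$ with probability $q(1+\alpha_tS_t)$. Hence $d\mathbb Q/d\mathbb P=Z_T$, where $Z_T$ is regarded as a function of agent $i$'s value sequence. The process $Z_t$ freezes once it exceeds $1+\varepsilon$, so
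$$Z_T\le(1+\varepsilon)^2. \tag{12}$$

Under $\mathbb P$, $Z_t$ is a martingale whose increments have conditional variance $Z_{t-1}^2S_t\rho\alpha_t^2$. By (11), $\mathrm{Var}_{\mathbb P}(Z_T)\le\frac23(1+\varepsilon)^2\varepsilon^3$. Chebyshev's inequality and (12) give
$$\mathbb Q(S_t=0)\le\mathbb Q(Z_T>1+\varepsilon)\le\tfrac23(1+\varepsilon)^4\varepsilon\le\varepsilon. \tag{13}$$

**Utility of the deviation.** Let $\tilde a_t$ and $\tilde o_t$ indicate a win by $i$ and an audit in the shadow play. Define
$$\tilde a_t^*=a^*(\tilde u_t,u_{t,-i}),\qquad X_t=\tilde a_t\tilde o_t\mathbf 1\{\tilde u_t\ne u_{t,i}\}.$$
The real and shadow plays have the same allocations up to and including the first round with $X_t=1$. Later utility is nonnegative. So on every path, the deviator's utility is at least
$$\sum_tu_{t,i}\tilde a^*_t\ -\ u^+\sum_tX_t\sum_{t'>t}\tilde a^*_{t'}\ -\ u^+\sum_t|\tilde a_t-\tilde a_t^*|. \tag{14}$$
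We bound the expectations of the three sums in turn.

*First sum.* Let $\phi=\mathbb E[u_ia^*(u)]$. In round $t$, a low value is presented as high with probability $q\alpha_t\mathbb Q(S_t=1)$. Therefore
$$\mathbb E[u_{t,i}\tilde a_t^*]=\phi+u^-\gamma\,\alpha_t\,\mathbb Q(S_t=1).$$
By (11) and (13), the first sum has mean at least
$$T\phi+(1-\varepsilon)u^-\gamma\lambda\ln(1+T/n_0).$$

*Second sum.* Given everything through round $t$, each later $\tilde a^*_{t'}$ has mean at most $x+\alpha_{t'}\gamma\le(1+\varepsilon)x$.

The law of future fictitious values depends on the past only through earlier fictitious values. The shadow play depends on agent $i$'s true values only through the fictitious ones. So, given the entire shadow play, the event $\tilde u_t\ne u_{t,i}$ has probability
$$\mathbf 1\{\tilde u_t=u^+\}\frac{\alpha_tS_t}{1+\alpha_tS_t}\le\alpha_t .$$
By (12), $\mathbb EX_t\le(1+\varepsilon)^2\alpha_t\mathbb E_{\mathbb P}[a_to_t]$. Using $\alpha_t(T-t)\le\lambda$, we get
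$$\mathbb E\sum_tX_t\sum_{t'>t}\tilde a^*_{t'}\le(1+\varepsilon)^3x\lambda B_i .$$

*Third sum.* This sum is a function of the shadow play. By (12), its mean is at most $(1+\varepsilon)^2M_i\le2M_i$.

**Conclusion.** Agent $i$'s equilibrium utility is at most $T\phi+u^+M_i$. The deviation is not profitable, so (14) implies
$$(1-\varepsilon)u^-\gamma\lambda\ln(1+T/n_0)\le(1+\varepsilon)^3u^+x\lambda B_i+3u^+M_i .$$
Divide by $(1+\varepsilon)^3u^+x\lambda$, and use $u^-\ge(1-\varepsilon)u^+$, $\gamma\ge(1-\varepsilon)x$ and $M_i\le x\lambda$. This yields
$$B_i\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^3\ln(1+T/n_0)-3\ge(1-6\varepsilon)\ln(T/n_0)-3.\qquad∎$$

### Appendix F: Proof of Theorem 8

**Part (a).** Let $\varepsilon=1/\Lambda$. Choose $2K$ equally spaced values
$$1-\varepsilon=u_1^-<\dots<u_K^-<u_1^+<\dots<u_K^+=1 .$$
Agent $i$ has value $u_i^+$ with probability $q_i$ and value $u_i^-$ otherwise, where $q_1=1-\varepsilon/4$ and $q_i=1/i$ for $i\ge2$. Its reference rule is the indicator that it has the largest value. Then
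$$x_i^+=\prod_{j>i}(1-1/j)=\frac iK,\qquad x_i^-=0\ \ (i<K),\qquad x_K^-=\frac{\varepsilon}{4(K-1)} .$$
Agent $K$ has the largest value with probability at least $1/K$. Hence the hypotheses of Lemma 7 hold for every agent.

Direct computation gives
$$\kappa_1=\frac{(1-\varepsilon/4)\,\varepsilon}{4K^2},\qquad\kappa_i=\frac{i-1}{K^2}\ \ (1<i<K),\qquad\kappa_K=\frac{(K-1)(1-x_K^-)^2}{K^2}.$$
In all cases $\kappa_i\ge\varepsilon i/(8K^2)$. Since $K!\ge(K/e)^K$, the geometric mean of the $\kappa_i$ is at least $\varepsilon/(8eK)$.

A round in which the highest-value agent does not win loses at least $\varepsilon/(2K)$ in welfare. It departs from at most two reference rules, and the other rounds depart from none. Thus $\sum_iM_i\le4KR/\varepsilon$. The geometric mean of the numbers $M_i+1$ is therefore at most $4R/\varepsilon+1\le5R/\varepsilon$.

Averaging Lemma 7 over the agents gives
$$\begin{aligned}\frac{\mathrm{Aud}}K&\ge(1-6\varepsilon)\ln\frac{\varepsilon^6T}{600e\,KR^2}-3\\&\ge\Lambda-6-6\ln\Lambda-\ln(600e)-3\\&\ge\Lambda-6\ln\Lambda-17 .\end{aligned}$$

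**Part (b).** Let $\varepsilon=1/10$ and $q=\sqrt{R/T}/K\le1/(2K)$. Agent $K$ has constant value $0.95$. Each other agent has value $1$ with probability $q$ and value $0.9$ otherwise.

For $i<K$, take as reference rule the indicator that $i$ is the only agent with value $1$. Then $x^-=0$, $x^+=(1-q)^{K-2}\ge1/2$ and $\kappa_i\ge q/8$.

At least two agents have value $1$ with probability at most $K^2q^2/2$, and such a round departs from at most one reference rule. In any other round, a departure loses at least $0.05$ in welfare, and at most two rules are affected. Hence
$$\sum_{i<K}M_i\le40R+TK^2q^2/2=40.5R .$$
Since $K-1\ge K/2$ and $R\ge K$, the average of $M_i+1$ over $i<K$ is at most $82R/K$. Lemma 7 and the AM–GM inequality give
$$\frac{\mathrm{Aud}}{K-1}\ge\frac25\ln\frac{qTK^2}{24000\cdot82^2R^2}-3\ge\frac15\ln\frac{K^2T}{R^3}-11.\qquad∎$$
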